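# Counting Sightings: Generic Observability of Planar Vehicle Fleets from Camera Bearings and Odometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connected vehicles can localize without satellite positioning by combining odometry with camera bearings to landmarks and to one another. Occlusion makes these sightings directed and intermittent, so it matters which patterns of sightings suffice. We answer this question for planar vehicles with metric odometry and unknown headings, over any finite window. For positions in general position, we prove that the rank of the linearized observability matrix is an explicit minimum over partitions of the fleet. The sensing graph may contain cycles and may change at every instant. The resulting condition is necessary for every motion, is sufficient in general position, and can be tested in deterministic polynomial time. If all vehicles keep moving, only vehicles carry cameras, and the condition survives the loss of any one instant, then the poses are also globally unique for almost all positions. The proof rests on a rank formula for generic planar frameworks that combine known distances with directions measured in any number of unknown frames.

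## I. Introduction

A vehicle that loses satellite positioning can still measure its own motion and the directions to the objects it sees. At a busy intersection those objects change from one image to the next. A landmark is visible briefly, another vehicle then hides it, and that vehicle has seen a different landmark earlier. No vehicle may have enough information alone, while the fleet does.

Wong, Tang, Jiang, Johansson and Mårtensson [1] proposed a decentralized observer for this setting, based on the Riccati observer of [2]. Their analysis assumes three landmarks, an acyclic sensing graph, and uniform observability of each vehicle given its neighbors. They leave the minimal observability condition for future work, and their planar experiments already involve switching graphs.

We determine this condition for the fleet as a whole, for planar motion in general position. The main difficulty is that sightings interact in two ways. Simultaneous sightings share points, and odometry ties different instants together by known distances. Our contributions are as follows:

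1. we give a combinatorial formula for the generic rank of the observability matrix under an arbitrary finite schedule of sightings, and show that it can be evaluated in deterministic polynomial time;
2. we derive it from a rank formula for generic planar frameworks with known distances and several unknown headings, which also covers range sensors and compasses;
3. for moving vehicles and landmarks without cameras, we give a checkable condition under which the poses are globally unique for almost all positions.

Section II reviews earlier work and defines the counts. Section III formulates the problem, Section IV states the results, and Section V applies them to two scenarios. Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Bearing-Based Cooperative Localization

For bearings in a common frame, localizability is described by bearing rigidity [3] and, under motion, by persistence of excitation [4]. For body-frame bearings, rank conditions for a single configuration were developed in [6], [7]. The observer in [7] permits switching but requires rigidity at every instant. The recent paper [8] points to the lack of an equivalent graph condition for body-frame bearings. For moving planar robots, Sharma et al. [5] give graph conditions using Lie derivatives, which presupposes that each bearing is tracked over an interval.

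Three combinatorial results are close to ours:

- Tay's body-bar theorem [9] applies when no two sightings share a point. The condition is then that the multigraph of sightings between agents contains three edge-disjoint spanning trees.
- Servatius and Whiteley [10] treat distances together with directions in one common frame.
- Dewar et al. [11] treat directions in several unknown frames, without distances. They formulate a transversal condition, prove it necessary, prove it sufficient for two frames, and conjecture sufficiency in general.

Charging one constraint per unknown heading is the idea of [11], and for a fleet at rest our count reduces to a count of their form. Our subject is the moving fleet, where distances and unknown headings occur together.

### B. Notation

We identify the plane with $\mathbb C$ and write $\mathbf i=\sqrt{-1}$ and $s_+=\max(s,0)$. A property is *generic* if it holds outside a proper algebraic subset. The parts of a partition are nonempty.

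### C. Graph theory

The agents are $\mathcal V=\{0,1,\dots,n\}$. Agents $1,\dots,n$ are vehicles, and agent $0$ represents everything whose pose is known. Agent $i$ has a nonempty finite set $P_i$ of *points*, called its *track*.

A vehicle's track labels the distinct positions it occupies at the sampling instants, so a parked vehicle has one point. The track $P_0$ labels all positions of static and moving landmarks. Let $P$ be the disjoint union of the tracks. By adding unseen landmarks we may assume $|P|\ge3$.

A *sighting* is an ordered pair $(a,b)$ of points in different tracks: the agent at $a$ sees $b$. A *schedule* $\mathcal E$ is any set of sightings. For $C\subseteq\mathcal V$, let $\mathcal E_C$ be the sightings made by agents in $C$.

For nonempty $F\subseteq\mathcal E_C$, let $p(F)$ be the number of points touched by $F$. Let $m_C(F)$ be the same number after each track $P_i$ with $i\in C$ is merged into one point. Define

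$$
\kappa_C(F)=\min\{2p(F)-3,\;2m_C(F)-2\},
$$

$$
r(C)=\min\sum_j\kappa_C(F_j),\qquad h(C)=r(C)+|C|-1, \tag{1}
$$

where the minimum is over partitions $\{F_j\}$ of $\mathcal E_C$.

## III. Problem Formulation

Vehicle $i$ has position $z_i(t)\in\mathbb C$ and heading $\psi_i(t)$, with

$$
\dot z_i=e^{\mathbf i\psi_i}v_i,\qquad \dot\psi_i=\omega_i .
$$

Let $z=(z_a)_{a\in P}$ collect the sampled positions.

**Assumption III.1.** Each vehicle measures $(v_i,\omega_i)$ exactly. A sighting $(a,b)$ by agent $i$ at time $t$ has $z_a\neq z_b$ and gives the angle $\arg(z_b-z_a)-\psi_i(t)$ and the identity of $b$. All measurements can be pooled by communication.

Changing the initial pose of a vehicle moves its whole track rigidly. To first order, its heading changes by a constant $\vartheta_i$ and its points move by

$$
\delta z_a=s_i+\mathbf i\vartheta_i z_a,\qquad a\in P_i, \tag{2}
$$

where $s_0=0$ and $\vartheta_0=0$. A sighting $(a,b)$ with $a\in P_i$ changes by

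$$
\operatorname{Im}\frac{\delta z_b-\delta z_a}{z_b-z_a}-\vartheta_i . \tag{3}
$$

These forms are the rows of the observability matrix $\mathcal O(z)\in\mathbb R^{|\mathcal E|\times3n}$. We call the fleet *observable* if $\operatorname{rank}\mathcal O(z)=3n$, that is, if the Gramian of the linearized system over the window is positive definite.

**Problem III.1.** Under Assumption III.1, decide from the schedule alone whether the fleet is observable for generic $z$.

## IV. Observability of the Fleet

**Theorem IV.1.** *Under Assumption III.1, for every schedule and every $z$,*

$$
\operatorname{rank}\mathcal O(z)\le\min_{\mathcal C}\sum_{C\in\mathcal C}h(C), \tag{4}
$$

*where $\mathcal C$ ranges over the partitions of $\mathcal V$. Equality holds for generic $z$. Hence the fleet is generically observable if and only if $\sum_{C\in\mathcal C}h(C)\ge3n$ for every partition. The right side of (4) can be computed in deterministic polynomial time.*

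The proof shows that $r(C)$ is the number of independent sightings that $C$ would have if its members shared a compass and used only their own odometry. Unknown relative headings add at most $|C|-1$. The theorem says that these bounds account for all generic dependencies.

**Corollary IV.1.** *In addition to Assumption III.1, suppose that only vehicles make sightings and that each vehicle has a new point at every instant. Suppose that the condition of Theorem IV.1 still holds after the sightings of any one instant are deleted. Then, for almost all $z$, the true initial poses are the only ones consistent with the measurements.*

Theorem IV.1 follows from a more general result. Let $D$ be a set of pairs of $P$ with known distance. Let $L$ be a finite list of pairs, with repetitions allowed. The direction of $e\in L$ is measured in an unknown frame $\gamma(e)$, called its *color*. For $e=ab$ put $\chi_e=(\delta z_a-\delta z_b)/(z_a-z_b)$. The linearized constraints on $\delta z\in\mathbb C^P$ and the frame angles are

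$$
\operatorname{Re}\chi_e\quad(e\in D),\qquad \operatorname{Im}\chi_e-\vartheta_{\gamma(e)}\quad(e\in L). \tag{5}
$$

A *cover* is a family $\mathcal Q$ of subsets of $P$, each of size at least two, such that every pair lies in exactly one member. Let $d_Q$ count the pairs of $D$ inside $Q$. Let $\Gamma(\mathcal Q)$ be the bipartite multigraph in which each $e\in L$ joins $\gamma(e)$ to the member containing $e$. Its cycle rank, the number of edges minus nodes plus components, is $\beta(\mathcal Q)$.

**Theorem IV.2.** *For generic $z\in\mathbb C^P$, the space of linear dependencies among the real forms (5) has dimension*

$$
\max_{\mathcal Q}\Big\{\beta(\mathcal Q)+\sum_{Q\in\mathcal Q}\big[(d_Q-1)_+-2(|Q|-2)\big]\Big\}. \tag{6}
$$

The proof first shows that all dependencies come from sets of points that are fixed up to a Möbius transformation. A counting argument then replaces Möbius transformations by similarities.

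**Remark IV.1.** By Theorem IV.1 and the matroid greedy algorithm, a cheapest generically observable set of $3n$ sightings can be selected from any generically observable schedule in polynomial time.

**Remark IV.2.** Special motions, such as driving exactly along a line, need not be generic. For these we claim only the inequality (4). The results concern the pooled measurements in the plane. They do not assert convergence of a particular decentralized observer.

## V. Example Scenarios

### A. Crossing vehicles

Vehicle 1 sees one static landmark at two instants, and vehicle 2 sees another at two instants. At a third instant they see each other. Then

$$
h(\{0\})=0,\qquad h(\{i\})=3,\qquad h(\{0,i\})=4\quad(i=1,2),\qquad h(\{1,2\})=h(\mathcal V)=6 .
$$

Every partition gives at least $6$, so the fleet is generically observable. There are only two landmarks, no vehicle sees two objects at once, and neither vehicle can be localized before the other.

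### B. Busy intersection

Three vehicles each see a different landmark once. Each pair of vehicles also exchanges one simultaneous mutual sighting. There are nine sightings for nine unknowns, and they form three edge-disjoint spanning trees on $\mathcal V$.

However, each mutual pair has cost $\kappa_C=1$. Thus $h(\{0\})+h(\{1,2,3\})\le8$, and the fleet is unobservable for every motion. If the same nine sightings occur at nine different instants, the fleet is generically observable by [9]. The union of the sensing graphs over time therefore does not determine observability.

## VI. Conclusion

We characterized the schedules that make a planar fleet with odometry and body-frame bearings generically observable, and gave a polynomial-time test. Full spatial poses, a necessary and sufficient condition for global uniqueness, and decentralized observers under the minimal condition are not treated here.

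## VII. Appendix

Several ideas below come from earlier work. Treating $z$ and $\bar z$ as independent variables is standard in planar rigidity; see [13]. Lemma VII.2 is a variant of the amoeba dimension formula of Draisma, Rau and Yuen [12]. The valuation argument in Lemma VII.4 follows Bieri and Groves [15]. Lemma VII.5 is in the spirit of Debarre's comparison of tangents and secants in abelian varieties [14]. Corollary IV.1 adapts Tanigawa's use of vertex redundancy [18].

### A. Weights and logarithmic forms

Let $\Pi$ be the set of unordered pairs of $P$, viewed also as the unit vectors of $\mathbb Q^\Pi$. Let $X\subset\mathbb C^P$ be the configurations of distinct points, and put $x_e=x_a-x_b$ for $e=ab$ in a fixed order. Define

$$
H=\Big\{w\in\mathbb Q^\Pi:\sum_e w_e=0\Big\},\qquad \theta_w=\sum_e w_e\frac{dx_e}{x_e}.
$$

For integer $w$ we have $\theta_w=d\log x^w$, where $x^w=\prod x_e^{w_e}$. A *difference* is a weight $e-f$ with $e\ne f$ in $\Pi$.

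A *subspace* $W\subseteq H$ always means a $\mathbb Q$-subspace. Put

$$
T_W(x)=\{\theta_w(x):w\in W_{\mathbb C}\},\qquad K_W(x)=\{w\in W_{\mathbb C}:\theta_w(x)=0\}.
$$

Let $\operatorname{rk}W$ be the generic dimension of $T_W(x)$. Call $W$ *reduced* if no nonzero rational functional on $W$ vanishes on $K_W(x)$ for all generic $x$. A point is *very general* if it avoids a countable union of proper subvarieties.

Add a label $\infty$, and set $\hat P=P\cup\{\infty\}$ and $w_{a\infty}=-\sum_b w_{ab}$. This identifies $H$ with the weights on pairs of $\hat P$ that sum to zero at each label.

The quotient $M$ of $X$ by affine maps is the space of configurations of $\hat P$ on the Riemann sphere modulo Möbius maps. Both $x^w$ and $\theta_w$ descend to $M$. In a chart where all labels have finite positions, $\theta_w$ is given by the same sum, taken over the pairs of $\hat P$. We use the following standard facts [16].

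**(M1)** For $S\subseteq\hat P$ with $|S|\ge3$, let $H_S$ be the weights supported on pairs of $S$. This space has dimension $|S|(|S|-3)/2$ and is spanned by the weights of cross-ratios. The space $T_S(x):=T_{H_S}(x)$ has dimension $|S|-3$. In a finite chart it consists of the covectors $\sum_{a\in S}c_a\,dx_a$ with $\sum c_ax_a^j=0$ for $j=0,1,2$. For $Q\subseteq P$, the space $H_{Q\cup\infty}$ corresponds to all zero-sum weights on the pairs of $Q$.

**(M2)** $M$ has a smooth projective compactification $\overline M$ with simple normal crossing boundary. The boundary divisors $\Delta_S$ are indexed by $S\subset P$ with $2\le|S|<|P|$. Two of them meet only if their sets are nested or disjoint. The order of $x^w$ along $\Delta_S$ is

$$
o_S(w)=\sum_{e\subseteq S}w_e .
$$

Near a point that lies only on $\Delta_S$, configurations have the form $x_a=x_*+\zeta y_a$ for $a\in S$, where $\zeta$ is a local equation of $\Delta_S$. The $y_a$ are distinct, and so are $x_*$ and the $x_b$ with $b\notin S$.

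### B. The number of dependencies

**Lemma VII.1.** *Let $\mathcal X$ be a smooth irreducible variety with morphisms $x:\mathcal X\to X$ and $\Psi:\mathcal X\to(\mathbb C^*)^l\times\mathbb C^{l'}$. At a point $\xi$ where $d\Psi$ has maximal rank, let $N(\xi)$ be the space of invariant 1-forms on the target whose pullback vanishes at $\xi$.*

*Let $\lambda$ be a linear map from the invariant 1-forms to $H_{\mathbb C}$ such that $\theta_{\lambda(s)}(x(\xi))=0$ whenever $s\in N(\xi)$. Let $Y$ be the smallest subspace with $\lambda(N(\xi))\subseteq Y_{\mathbb C}$ for all such $\xi$. Then, at a very general $\xi$, the forms $x^*\theta_w$ with $w\in Y$ vanish on $\ker d\Psi$.*

*Proof.* Restrict to a dense open set on which $\Psi$ is a submersion to the smooth locus of the closure of its image. By continuity, $Y$ is unchanged. Now $N(\xi)$ is the conormal space at $\Psi(\xi)$, so it is constant on the component $Z$ of the fiber through $\xi$. Hence $\lambda(N(\xi))$ lies in

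$$
V=\{w\in H_{\mathbb C}:x^*\theta_w|_Z=0\}.
$$

The space $V$ is the common kernel of the integer functionals $w\mapsto\sum w_e\operatorname{ord}_\Delta x_e$, where $\Delta$ runs over the prime divisors of a smooth projective model of $Z$. One inclusion follows by taking residues. For the other, the kernel is spanned by integer vectors $w$, and for these $x^w$ has no zeros or poles and is constant. Thus $V$ is defined over $\mathbb Q$.

There are countably many subspaces $Y'$ not containing $Y$. For each, the condition $\lambda(N(\xi))\subseteq Y'_{\mathbb C}$ defines a proper closed set. So $Y\subseteq V$ at a very general $\xi$. Finally, $\ker d\Psi$ is the tangent space of $Z$. ∎

Fix subspaces $A^0,B^0\subseteq H$. Let $\nu$ be the dimension, for generic planar $z$, of

$$
\{(\mu,w)\in A^0_{\mathbb R}\oplus B^0_{\mathbb R}:\operatorname{Re}\theta_\mu(z)+\operatorname{Im}\theta_w(z)=0\}.
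$$

For subspaces $A\subseteq A^0$ and $B\subseteq B^0$, put

$$
\operatorname{ex}(A,B)=\dim A+\dim B-2\operatorname{rk}(A+B).
$$

Call $(A,B)$ *optimal* if $\operatorname{ex}(A,B)=\nu$.

**Lemma VII.2.** *Every pair has $\operatorname{ex}(A,B)\le\nu$. There is an optimal pair $(A_*,B_*)$ such that $A+B_*$ is reduced whenever $A\supseteq A_*$ and $(A,B_*)$ is optimal.*

*Proof.* The pairs $(z,\bar z)$ are Zariski dense in $X\times X$. After complexifying and rescaling $w$, the number $\nu$ is therefore the generic dimension of

$$
N(x,y)=\{(\mu,w)\in A^0_{\mathbb C}\oplus B^0_{\mathbb C}:\theta_{\mu+w}(x)=0,\ \theta_{\mu-w}(y)=0\}.
$$

On $A_{\mathbb C}\oplus B_{\mathbb C}$ these equations have rank at most $2\operatorname{rk}(A+B)$. This proves the inequality.

Let $A_*,B_*$ be the smallest subspaces whose complexifications contain the components $\mu$ and $w$, respectively, of all generic $N(x,y)$. Apply Lemma VII.1 to

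$$
\Psi(x,y)=(x^\mu y^\mu,\;x^wy^{-w}),\qquad \lambda(\mu,w)=\mu+w,
$$

where the coordinates of $\Psi$ run over integer bases of $A_*$ and $B_*$. Exchanging $x$ and $y$ shows that $Y_{\mathbb C}$ also contains every $\mu-w$. Hence $Y=A_*+B_*$.

On $\ker d\Psi$, all $\theta_w(x)$ with $w\in Y$ vanish. The equations of $\ker d\Psi$ then force all $\theta_w(y)$ to vanish too. So $d\Psi$ has rank $2\operatorname{rk}Y$, and $(A_*,B_*)$ is optimal.

Now let $(A,B_*)$ be optimal with $A\supseteq A_*$, and put $W=A+B_*$. Suppose a nonzero rational functional $\ell$ vanishes on all generic $K_W(x)$. It vanishes on all the $\mu\pm w$ above, hence on $A_*+B_*$. Replacing $A$ by $A\cap\ker\ell$ lowers $\dim A$ and $\dim W$ by one and leaves $K_W(x)$ unchanged. It therefore lowers $\operatorname{rk}W$ by one and raises $\operatorname{ex}$, a contradiction. ∎

### C. The fibers of a reduced subspace

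The monomials $x^w$ with $w\in W\cap\mathbb Z^\Pi$ define a map $q$ from $M$ to a torus with Lie algebra $W^*_{\mathbb C}$. Let $U$ be the closure of its image, so $\dim U=\operatorname{rk}W$.

Fix a very general $x$. Let $Z$ be the irreducible component through $x$ of its fiber, and let $\overline Z$ be the closure of $Z$ in $\overline M$. The tangent space of $\log U$ at $\log q(x)$ is

$$
\tau=K_W(x)^\perp\subseteq W^*_{\mathbb C}.
$$

**Lemma VII.3.** *If $W$ is reduced, then $o_S$ vanishes on $W$ whenever $\overline Z$ meets $\Delta_S$. The map $q$ is regular near $\overline Z$, and its restriction to each boundary stratum is a submersion to $U$ at points of $\overline Z$. In particular, $\overline Z$ is smooth, projective and transverse to the strata.*

*Proof.* No nontrivial subtorus preserves $U$, because its cocharacters would vanish on every generic $K_W(x)$.

Let $M_\sigma$ be the stratum lying on exactly the divisors $\Delta_S$ with $S\in\sigma$. Cover it by finitely many Zariski charts with local equations $\zeta_S$. In each chart,

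$$
q=g\prod_{S\in\sigma}\zeta_S^{\,o_S},
$$

where $g$ is a regular map to the torus and $o_S$ is viewed as a cocharacter. Let $G_\sigma$ be the subtorus generated by these cocharacters, and let $U_\sigma$ be the closure of $G_\sigma\cdot g(M_\sigma)$.

Call $\sigma$ *balanced* if $\sum n_So_S=0$ on $W$ for some positive integers $n_S$. In that case, the limits along $\zeta_S=c_St^{n_S}$, with arbitrary $c_S\neq0$, show that $U_\sigma\subseteq U$. If $G_\sigma$ is nontrivial, the inclusion is proper, so $q(x)\notin U_\sigma$.

Suppose $\overline Z$ meets $M_\sigma$. Approach the intersection point along a holomorphic arc in $Z$. Since $q$ is constant on the arc, the orders of the $\zeta_S$ show that $\sigma$ is balanced. The limit shows that $q(x)\in U_\sigma$. Hence $G_\sigma$ is trivial, which is the first claim.

Thus $\overline Z$ lies in the complement of the divisors with $o_S|_W\ne0$, where $q$ is a morphism to $U$. Generic smoothness, applied to each stratum of this open set, gives the remaining claims. ∎

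### D. Known distances

From now on $A^0=H\cap\mathbb Q^D$.

**Lemma VII.4.** *There is an optimal pair $(A,B)$ such that $A$ is spanned by differences, $W=A+B$ is reduced, and*

$$
\dim W-\dim Y\ge2(\operatorname{rk}W-\operatorname{rk}Y)\qquad\text{whenever }A\subseteq Y\subseteq W. \tag{7}
$$

*Proof.* Take $B=B_*$, and take $A\supseteq A_*$ maximal such that $(A,B)$ is optimal. Then $W$ is reduced. Since $Y=A+(B\cap Y)$, the inequality $\operatorname{ex}(A,B\cap Y)\le\operatorname{ex}(A,B)$ is (7).

The nonzero vectors of minimal support span $A$. Let $\mu$ be one of them, with support $D'$. We show that $|D'|=2$.

Put $A'=A+(H\cap\mathbb Q^{D'})$. Minimality of the support gives $\dim A'-\dim A=|D'|-2$. The increase $d=\operatorname{rk}(A'+B)-\operatorname{rk}W$ is the transcendence degree on $Z$ of the ratios $x_e/x_f$ with $e,f\in D'$.

Choose $d$ algebraically independent ratios. Choose a real valuation of $\mathbb C(Z)$, trivial on $\mathbb C$, that gives them $\mathbb Q$-independent values. It has a center on the projective variety $\overline Z$. Let $\sigma$ index the boundary divisors containing this center. There, each ratio is a unit times a monomial in the $\zeta_S$. So the $d$ vectors $(o_S(e-f))_{S\in\sigma}$ are linearly independent.

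It follows that the indicator vectors of $D'$ and of the sets $D'_S=\{e\in D':e\subseteq S\}$, $S\in\sigma$, span a space of dimension at least $d+1$. These sets are nested or disjoint. The same space is therefore spanned by the indicators of the parts of a partition of $D'$.

By Lemma VII.3, $\mu$ sums to zero on each $D'_S$, and it sums to zero on $D'$. Hence it sums to zero on each part, so each part has at least two elements. Thus $2d\le|D'|-2$, and $(A',B)$ is optimal. By maximality $A'=A$, that is, $|D'|=2$. ∎

### E. Rigid sets

Throughout this subsection, $A\subseteq W$ is spanned by differences, $W$ is reduced, and (7) holds.

Let $\mathrm{II}:\tau\times\tau\to W^*_{\mathbb C}/\tau$ be the second fundamental form of $\log U$. Every holomorphic map $\phi$ into $\log U$ satisfies

$$
\partial\partial'\phi\equiv\mathrm{II}(\partial\phi,\partial'\phi)\pmod\tau \tag{8}
$$

at points mapped to $\log q(x)$. In particular, for $w\in K_W(x)$, the Hessian $\operatorname{Hess}_w$ of $\sum w_e\log x_e$ is the pullback of $w\circ\mathrm{II}$.

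Let $\mathcal F$ be the set of symmetric bilinear forms on $\tau$ consisting of all $w\circ\mathrm{II}$ with $w\in K_W(x)$ and all $\rho\otimes\rho$ with $\rho$ a difference in $A$.

**Lemma VII.5.** *For generic $f\in\tau$, the only $f'\in\tau$ with $\Omega(f,f')=0$ for all $\Omega\in\mathcal F$ is $f'=0$.*

*Proof.* For $A\subseteq Y\subseteq W$, define on $X\times\mathbb C^P$

$$
\Psi_Y(x,\eta)=(\theta_w(x)\eta,\;x^\rho),
$$

where $w$ and $\rho$ run over integer bases of $Y$ and $A$. An invariant form $(w,\rho)$ pulls back to zero exactly when

$$
\theta_w(x)=0,\qquad \operatorname{Hess}_w(\eta,\cdot)+\theta_\rho(x)=0. \tag{9}
$$

Let $N$ be the solution space of (9) for $\Psi_W$. Let $Y$ be the smallest subspace containing $A$ whose complexification contains the $w$-components of all generic $N$. Then $\Psi_Y$ has the same generic solution spaces.

Apply Lemma VII.1 to $\Psi_Y$ with $\lambda(w,\rho)=w$. Together with the equations $\theta_\rho(x)\eta'=0$, it shows that every $(\eta',\eta'')\in\ker d\Psi_Y$ has $\eta'\in T_Y(x)^\perp$. If $\eta'=0$, then $\eta''\in T_Y(x)^\perp$. So $d\Psi_Y$ has rank at least $2\operatorname{rk}Y$, and by (7),

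$$
\dim N\le\dim Y+\dim A-2\operatorname{rk}Y\le\dim W+\dim A-2\operatorname{rk}W .
$$

Hence $\dim\ker d\Psi_W\le2(|P|-\operatorname{rk}W)$.

Project this kernel to $\eta'$. The fibers have dimension $|P|-\operatorname{rk}W$, and the image is

$$
\{\eta':\theta_\rho(x)\eta'=0\ \ \forall\rho\in A,\quad \operatorname{Hess}_w(\eta,\eta')=0\ \ \forall w\in K_W(x)\}.
$$

The image contains $T_W(x)^\perp$, so by dimension it equals $T_W(x)^\perp$. For generic $f$, the equation $\rho(f)\rho(f')=0$ implies $\rho(f')=0$. Taking $f$ and $f'$ to be the images of $\eta$ and $\eta'$ under $d\log q$ proves the lemma. ∎

For a family $\mathcal S$ of subsets of $\hat P$, each of size at least four, write $H_{\mathcal S}=\sum_{S\in\mathcal S}H_S$. Write $H^\infty_{\mathcal S}$ for the sum over the members containing $\infty$.

Call $\mathcal S$ *free* if its members pairwise share at most two labels and the spaces $T_S(x)$ are generically independent. The sum $H_{\mathcal S}$ is then direct. Shrinking members, and discarding those of size below four, preserves freeness.

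**Proposition VII.1.** *There is a free family $\mathcal S$ with $W\subseteq H_{\mathcal S}$, $A\subseteq H^\infty_{\mathcal S}$ and $\operatorname{rk}W=\sum_{S\in\mathcal S}(|S|-3)$.*

*Proof.* Call a set $S$ of size at least four *rigid* if $\operatorname{rk}(W+H_S)=\operatorname{rk}W$. Enlarge $W$ by the spaces $H_S$ of all rigid sets, obtaining $\tilde W$.

The rank is unchanged. Inequality (7) for $Y\subseteq\tilde W$ follows from (7) for $Y\cap W$. Also $\tilde W$ is reduced, since $\tilde W_{\mathbb C}=W_{\mathbb C}+K_{\tilde W}(x)$. So we may assume $W=\tilde W$. We work in charts where all labels have finite positions.

*Step 1: boundary points split $\tau$.* Consider a point of $\overline Z$ lying on exactly one divisor $\Delta_S$. Since $o_S$ vanishes on $W$, the restriction of $\log q$ to $\zeta=0$ has the form

$$
\phi_{\rm in}(y)+\phi_{\rm out}\big(x_*,(x_b)_{b\notin S}\big).
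$$

The first term collects the pairs inside $S$, and the second collects all other pairs. Let $\tau_{\rm in}$ and $\tau_{\rm out}$ be the spans of their partial derivatives. Lemma VII.3 gives $\tau=\tau_{\rm in}+\tau_{\rm out}$, and (8) gives $\mathrm{II}(\tau_{\rm in},\tau_{\rm out})=0$.

A difference $\rho=e-f\in A$ has $o_S(\rho)=0$, so $S$ contains both pairs or neither. Accordingly, $\rho$ vanishes on $\tau_{\rm out}$ or on $\tau_{\rm in}$. Thus the two spaces are orthogonal for every $\Omega\in\mathcal F$.

By Lemma VII.5 their intersection is zero. The projection onto $\tau_{\rm in}$ along $\tau_{\rm out}$ is therefore defined, and it is self-adjoint for every $\Omega\in\mathcal F$.

*Step 2: the projections commute.* The space $\tau$ and the set $\mathcal F$ are the same at all points of $\overline Z$. The commutator $\Xi$ of two such projections is skew-adjoint, so $\Omega(f,\Xi f)=0$ for all $f$ and $\Omega$. Lemma VII.5 gives $\Xi=0$.

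Let $\tau=\bigoplus_\alpha\tau_\alpha$ be the decomposition into joint eigenspaces. The summands are mutually orthogonal for $\mathrm{II}$. Dually, $T_W(x)=\tau^*=\bigoplus_\alpha\tau_\alpha^*$.

*Step 3: each summand gives a rigid set.* Take $\xi\in\tau_\alpha^*$ and represent it by a weight $w\in W_{\mathbb C}$. On $Z$ write

$$
\xi\circ d\log q=\sum_a c_a\,dx_a,\qquad c_a=\sum_{b\ne a}\frac{w_{ab}}{x_a-x_b}.
$$

The functions

$$
F_{ab}=c_ac_b(x_a-x_b)^2
$$

are Möbius invariant, so they are regular on $Z$. We claim that they have no poles on $\overline Z$. By transversality it suffices to check the boundary points considered in Step 1.

At such a point, $\zeta c_a$ is regular for $a\in S$, with value $\xi(\partial\phi_{\rm in}/\partial y_a)$. For $b\notin S$, the function $c_b$ is regular, with value $\xi(\partial\phi_{\rm out}/\partial x_b)$. Hence $F_{ab}$ is regular if $a$ and $b$ are both in $S$ or both outside it.

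If $a\in S$ and $b\notin S$, then $\zeta F_{ab}$ is regular. It vanishes on $\overline Z\cap\Delta_S$, because $\xi$ vanishes on $\tau_{\rm in}$ or on $\tau_{\rm out}$. Since $\zeta$ has a simple zero on $\overline Z$, the claim follows.

So every $F_{ab}$ is constant on $Z$. Let $S_\alpha$ be the set of labels $a$ for which $c_a\not\equiv0$ on $Z$ for some $\xi\in\tau^*_\alpha$. By (M1), $|S_\alpha|\ge4$. For generic $\xi$, all $F_{ab}$ with distinct $a,b\in S_\alpha$ are nonzero. For four labels of $S_\alpha$,

$$
\frac{F_{12}F_{34}}{F_{13}F_{24}}=\left(\frac{(x_1-x_2)(x_3-x_4)}{(x_1-x_3)(x_2-x_4)}\right)^2 .
$$

Thus all cross-ratios of $S_\alpha$ are constant on $Z$. Since $x$ is very general, $S_\alpha$ is rigid. By construction, $\tau^*_\alpha\subseteq T_{S_\alpha}(x)$.

*Step 4: the family is free.* Let $S'$ be rigid and let $\overline Z$ meet $\Delta_S$. Then $o_S$ vanishes on $H_{S'}\subseteq W$. So $S$ does not split four labels of $S'$ into two pairs, and therefore $|S'\cap S|\le1$ or $|S'\setminus S|\le1$. Accordingly, all of $H_{S'}$ vanishes on $\tau_{\rm in}$ or on $\tau_{\rm out}$.

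It follows that $T_{S'}(x)$ lies in a single summand. In particular $T_{S_\alpha}(x)=\tau^*_\alpha$. If two of the $S_\alpha$ shared three labels, their union would be rigid, and their summands would coincide. Hence $\mathcal S=\{S_\alpha\}$ is free and has the stated rank.

*Step 5: the inclusions.* A difference $\rho\in A$ has $\theta_\rho(x)$ in a single summand, by Step 1. At a generic $x$, this covector has a nonzero coefficient at each endpoint of its two pairs and at $\infty$. So $\rho\in H_{S_\alpha}$ for some $S_\alpha\ni\infty$.

Finally, let $w\in W_{\mathbb C}$. After subtracting an element of $(H_{\mathcal S})_{\mathbb C}$, we may assume $w\in K_W(x)$. By Step 2, $\operatorname{Hess}_w$ is a sum of terms in $\operatorname{Sym}^2T_S(x)$, $S\in\mathcal S$.

The map $w\mapsto\operatorname{Hess}_w$ is injective, since the off-diagonal entries are $w_{ab}/(x_a-x_b)^2$. It sends $K_{H_S}(x)$ into $\operatorname{Sym}^2T_S(x)$. Both spaces have dimension $(|S|-3)(|S|-2)/2$, so this restriction is onto. Therefore $w\in(H_{\mathcal S})_{\mathbb C}$. ∎

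### F. From Möbius maps to similarities

Adding $\infty$ to a set raises its rank by one. The next lemma provides two new constraints for each such addition.

Let $\Pi$ be partitioned into classes, and let $S_1,\dots,S_m\subseteq P$ have size at least four, with $m\geq1$. For $J\subseteq\{1,\dots,m\}$, let $\mathcal W(J)$ be the space of tuples $(w^\alpha)$ such that:

- $w^\alpha\in H_{S_\alpha\cup\infty}$ for $\alpha\in J$, and $w^\alpha\in H_{S_\alpha}$ otherwise;
- $\sum_\alpha w^\alpha$ sums to zero on every class.

**Lemma VII.6.** *Suppose that, for every $\alpha$ and $a\in S_\alpha$, the vectors $(w^\alpha_{ab})_b$ arising from $\mathcal W(\emptyset)$ span at least three dimensions. Then some nonempty $J$ has $\dim\mathcal W(J)-\dim\mathcal W(\emptyset)\ge2|J|$.*

*Proof.* Call the left side the *gain* of $J$. Among functions on the pairs of $S_\alpha$, the annihilator of $H_{S_\alpha}$ consists of the functions $ab\mapsto\varphi_a+\varphi_b$. The annihilator of $H_{S_\alpha\cup\infty}$ consists of the constants.

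Let $\Lambda$ be the space of tuples $\varphi^\alpha\in\mathbb Q^{S_\alpha}$ for which $\varphi^\alpha_a+\varphi^\alpha_b$ depends only on the class of $ab$. By duality, the gain of $J$ is the codimension of the image of $\Lambda$ in $\bigoplus_{\alpha\in J}(\mathbb Q^{S_\alpha}/\text{constants})$.

Let $\Phi_\alpha\subseteq\mathbb Q^{S_\alpha}$ be defined by the class conditions within $S_\alpha$ alone, and let $\ell_\alpha$ be its codimension. For a set $I$ of other indices, consider the pairs $ab$ of $S_\alpha$ whose class contains a pair of some $S_{\alpha'}$ with $\alpha'\in I$. Let $R_\alpha(I)$ be the rank on $\Phi_\alpha$ of the corresponding functionals $\varphi_a+\varphi_b$.

Order $J$, and let $I_\alpha$ be the members preceding $\alpha$. Given the earlier components, $\varphi^\alpha$ has at most $|S_\alpha|-\ell_\alpha-R_\alpha(I_\alpha)$ free parameters. The common constant maps to zero in the quotient. Hence

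$$
\operatorname{gain}(J)\ge1+\sum_{\alpha\in J}\big(\ell_\alpha+R_\alpha(I_\alpha)-1\big). \tag{10}
$$

If some $\ell_\alpha\ge2$, a singleton works. If some $R_\alpha(\{\alpha'\})\ge5$, a pair works. Assume that neither occurs, and let $J$ be all indices in uniformly random order. By (10), it suffices to show, for each $\alpha$, that

$$
\ell_\alpha+\mathbb E\,R_\alpha(I_\alpha)\ge3. \tag{11}
$$

Let $G$ be the graph on $S_\alpha$ of *shared* pairs, meaning those counted when $I$ contains all other indices. Let $R$ be the value of $R_\alpha$ for that $I$. Comparing an order with its reverse gives $\mathbb E\,R_\alpha(I_\alpha)\ge R/2$.

For tuples in $\mathcal W(\emptyset)$, the weight $w^\alpha$ sums to zero at each vertex and on each unshared class. We also recall that the functionals $\varphi_a+\varphi_b$ of a graph have rank equal to the number of vertices minus the number of bipartite components.

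*Case 1: $\ell_\alpha=1$.* It suffices to show $R\ge4$. After relabeling, the equation of $\Phi_\alpha$ has one of two forms.

Suppose it is $\varphi_1+\varphi_2=\varphi_3+\varphi_4$. Then $12$ and $34$ are the only distinct pairs of $S_\alpha$ in a common class. By hypothesis, $|S_\alpha|\ge5$, every vertex has degree at least three in $G$, and a fifth vertex has degree at least four. Its component has at least five vertices, and at least six if it is bipartite. Its rank is thus at least five, and at least four on $\Phi_\alpha$.

Suppose it is $\varphi_1=\varphi_2$. Then two distinct pairs in a common class are $1a$ and $2a$ for some $a$. Let $a\ne1,2$. If $\{1a,2a\}$ lies in an unshared class, then $a$ has at least three other neighbors in $G$. Otherwise $a$ has degree at least four. After identifying $1$ with $2$, every other vertex therefore has at least three distinct neighbors. A component containing such a vertex either contains $K_4$ or has at least five vertices. So $R\ge4$.

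*Case 2: $\ell_\alpha=0$.* The pairs of $S_\alpha$ lie in distinct classes, so unshared pairs have weight zero. Thus $G$ has minimum degree at least four. Each component has at least five vertices, and at least eight if it is bipartite. Hence $R\ge6$, and (11) holds, unless $G=K_5$.

For $K_5$, each other index contributes an edge set of rank at most four, and these sets cover $K_5$. Generate the order by independent uniform times in $[0,1]$. Given the time $t$ of $\alpha$, each edge set is present independently with probability $t$. By submodularity, replacing two sets by their union, present with probability $t$, does not increase the expected rank.

Merge in this way as long as the union has rank at most four. We are left with $j\ge2$ sets, of ranks $k_1,\dots,k_j\le4$, any two of which together have rank five. The expected rank is now

$$
5\,\frac{j-1}{j+1}+\frac{k_1+\dots+k_j}{j(j+1)} .
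$$

This is at least three if $j\ge4$. It is also at least three if $j=3$, since then $\sum k_i\ge15/2$.

For $j=2$, note that a spanning subgraph of $K_5$ of rank at most three is disconnected and has three pairwise nonadjacent vertices. Its complement is connected and contains a triangle, so it has rank five. Therefore $k_1=k_2=4$, and the expectation equals three. ∎

### G. Proof of Theorem IV.2

Let $\hat B\subseteq\mathbb Q^L$ be the vectors that sum to zero on each color. Let $\pi:\hat B\to H$ add the entries belonging to the same pair, and put $B^0=\pi(\hat B)$. This space is spanned by differences. Equivalently, it consists of the weights that sum to zero on every class of some partition of $\Pi$.

In a dependency among (5), the coefficients on $L$ lie in $\hat B_{\mathbb R}$. Evaluating at $\delta z=z$ shows that the coefficients on $D$ sum to zero. So the dependencies have dimension $\dim\ker\pi+\nu$.

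For a cover $\mathcal Q$, put $H(\mathcal Q)=\bigoplus_Q H_{Q\cup\infty}$. Then

$$
\dim(A^0\cap H(\mathcal Q))=\sum_Q(d_Q-1)_+,\qquad \dim\ker\pi+\dim(B^0\cap H(\mathcal Q))=\beta(\mathcal Q).
$$

The second identity holds because $\pi^{-1}H(\mathcal Q)$ is the cycle space of $\Gamma(\mathcal Q)$. We must therefore show that the maximum of

$$
\dim(A^0\cap H(\mathcal Q))+\dim(B^0\cap H(\mathcal Q))-2\sum_Q(|Q|-2) \tag{12}
$$

is $\nu$. It is at most $\nu$ by Lemma VII.2. We construct a cover that attains $\nu$.

*Step 1: a minimal free family.* For a free family $\mathcal S$, the value

$$
\dim(A^0\cap H^\infty_{\mathcal S})+\dim(B^0\cap H_{\mathcal S})-2\sum_S(|S|-3)
$$

is at most $\nu$. By Lemma VII.4 and Proposition VII.1, some free family attains $\nu$. Choose one with $\sum|S|$ least, and put $A_1=A^0\cap H^\infty_{\mathcal S}$.

Removing a label $a$ from a member $S\not\ni\infty$ lowers the value. Hence it lowers $\dim(B^0\cap H_{\mathcal S})$ by at least three. The removal imposes exactly the equations $w^S_{ab}=0$ for all $b$. So the vectors $(w^S_{ab})_b$ span at least three dimensions.

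*Step 2: adding $\infty$.* Consider tuples $(w^S)\in\bigoplus H_S$ whose sum lies in $B^0$. Choose a maximal set $J$ of members not containing $\infty$ such that replacing their $H_S$ by $H_{S\cup\infty}$ raises the dimension of this tuple space by at least $2|J|$.

Suppose some members without $\infty$ remain outside $J$. The space

$$
B^1=B^0+\sum_{S\in J\text{ or }S\ni\infty}H_{S\cup\infty}
$$

is spanned by differences, so it defines a partition of $\Pi$. Projection to the remaining members maps our tuple space onto the tuples whose sum lies in $B^1$. Its kernel does not change when $\infty$ is added to remaining members. By Step 1, Lemma VII.6 applies to these members and enlarges $J$, a contradiction.

Thus, for the list of sets $Q=S\setminus\{\infty\}$, the space $\mathcal W$ of tuples in $\bigoplus H_{Q\cup\infty}$ with sum in $B^0$ satisfies

$$
\dim A_1+\dim\mathcal W-2\sum_Q(|Q|-2)\ge\nu. \tag{13}
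$$

*Step 3: removing overlaps.* Join two sets $Q$ if they share two points. The kernel of the sum map $\bigoplus H_{Q\cup\infty}\to H$ splits over the connected components. Consider one component, with union $\bar Q$ and kernel $N$. We claim that

$$
\dim N\le2\Big(\sum_Q(|Q|-2)-(|\bar Q|-2)\Big). \tag{14}
$$

Fix $z$ with no three points collinear. The sum map $\bigoplus T_{Q\cup\infty}(z)\to T_{\bar Q\cup\infty}(z)$ is onto, because a velocity field that is complex affine on each $Q$ is complex affine on $\bar Q$. The real dimension of its kernel is the right side of (14). The map $(w^Q)\mapsto(\theta_{w^Q}(z))$ sends $N_{\mathbb R}$ into that kernel, so it suffices to prove that it is injective.

Suppose a nonzero tuple in $N_{\mathbb R}$ has all $\theta_{w^Q}(z)=0$. Let $Q'\subseteq Q$ be the points on pairs of $\Pi$ where $w^Q$ is nonzero. At $a\in Q'$ we have $\sum_b w^Q_{ab}/(z_a-z_b)=0$. At least three terms are nonzero, since no three points are collinear. Hence each nonempty $Q'$ has at least four points.

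Each of those three pairs also has nonzero weight in another member, since the tuple sums to zero. These three members are distinct, since two members share at most two points. So every point of $V'=\bigcup Q'$ lies in at least four sets $Q'$. Summing over the nonempty ones gives

$$
\sum(|Q'|-3)\ge\tfrac14\sum|Q'|\ge|V'| .
$$

But freeness makes the spaces $T_{Q'}$ generically independent inside $T_{V'}$, which has dimension $|V'|-3$. This contradiction proves (14).

Replace each component by its union. By (14), inequality (13) remains true when $\mathcal W$ is replaced by its image in $B^0$. Next, repeatedly merge any two sets that share at least two points. This does not increase $\sum(|Q|-2)$. Finally, add each uncovered pair as a set of size two. The result is a cover for which (12) is at least $\nu$. ∎

### H. Proof of Theorem IV.1

*Upper bound.* For nonempty $C$, let $\mathcal J_C$ be the matrix with rows $\operatorname{Im}\chi_e$, $e\in\mathcal E_C$. Its variable $\delta z$ is constant on each track of $C$ and arbitrary at all other points.

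The rows of a nonempty set $F$ have rank at most $2m_C(F)-2$, because they vanish on translations. They have rank at most $2p(F)-3$, because, on unrestricted $\delta z$, they also vanish on the dilation. So $\operatorname{rank}\mathcal J_C\le r(C)$.

Now take the rows $\mathcal E_C$ of $\mathcal O$. Their rank cannot decrease if we free agent $0$ and let all points outside the tracks of $C$ move arbitrarily. There are then $|C|$ heading columns. One is redundant because the global rotation is in the kernel. Deleting all of them leaves $\mathcal J_C$. These rows therefore have rank at most $h(C)$, and (4) follows.

*Lower bound.* Choose a spanning tree $D_i$ on each track and put $D=\bigcup D_i$. Let $L$ list the sightings and the pairs of $D$. Color a sighting by its observer and a pair of $D_i$ by $i$.

The $2|D|$ rows of (5) belonging to the trees are independent, and their common kernel is given by (2) with agent $0$ free. Freeing agent $0$ does not change $\operatorname{rank}\mathcal O$, since global rigid motions preserve all sightings. So (5) has $|\mathcal E|-\operatorname{rank}\mathcal O$ independent dependencies.

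Take a cover attaining (6). The components of $\Gamma(\mathcal Q)$ that contain a color define a partition $\mathcal C$ of $\mathcal V$. Let $\mathcal Q_C$ be the members in the component of $C$. Expand $\beta$, and drop the nonnegative terms $2(|Q|-2)$ of isolated members. For generic $z$ this gives

$$
\operatorname{rank}\mathcal O\ge\sum_{C\in\mathcal C}\Big(|C|-1+\sum_{Q\in\mathcal Q_C}\big[2|Q|-3-d_Q-(d_Q-1)_+\big]\Big). \tag{15}
$$

Let $F_Q$ be the sightings inside $Q$. The nonempty $F_Q$ with $Q\in\mathcal Q_C$ partition $\mathcal E_C$.

If $d_Q=0$, the bracket is $2|Q|-3$, and $|Q|\ge p(F_Q)$. Otherwise it is $2(|Q|-d_Q)-2$. Here $|Q|-d_Q$ is the number of components of the forest that $D$ induces on $Q$. All edges of this forest lie in tracks of $C$, so this number is at least $m_C(F_Q)$.

Each bracket is therefore nonnegative, and it is at least $\kappa_C(F_Q)$ when $F_Q\ne\emptyset$. So (15) gives $\operatorname{rank}\mathcal O\ge\sum_Ch(C)$.

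*Computation.* A set function is *intersecting submodular* if the submodular inequality holds for any two sets that intersect. Given a value oracle for such a function, its minimum sum over partitions can be computed in deterministic polynomial time [17, Chs. 48–49]. It remains to check this property for $\kappa_C$ and $h$.

Call $F$ *plain* if $m_C(F)=p(F)$. Then $\kappa_C=2m_C-3$ on plain sets and $\kappa_C=2m_C-2$ on the others. The function $m_C$ is submodular, and subsets of plain sets are plain. So the only case to check is that $F$ and $F'$ are plain and $F\cup F'$ is not. Then $F$ and $F'$ touch some track of $C$ at different points, and $F\cap F'$ does not touch it. The submodular inequality for $m_C$ is then strict, which suffices.

For $h$, repeat the lower bound argument using only $\mathcal E_C$ and the trees $D_i$, $i\in C$, all with one color. The single heading column is redundant, and the term $|C|-1$ in (15) becomes zero. This shows that $r(C)=\operatorname{rank}\mathcal J_C$ generically.

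Hence $r(C)+2\sum_{i\in C}|D_i|$ is the rank of the rows of (5) belonging to agents in $C$, with all heading columns deleted. This is a submodular function of $C$. So $h$ is intersecting submodular. ∎

### I. Proof of Corollary IV.1

An alternative solution moves the track and heading of each vehicle $i$ by some $g_i\in SE(2)$.

We first show that a generically observable schedule admits only finitely many such $g=(g_i)$ for almost all $z$. Consider the smooth semialgebraic map

$$
\Theta(g,z)=(z,\ \text{bearings after applying }g).
$$

The set $\Sigma$ where $\Theta$ is not an immersion has lower dimension than the domain. So does $\Theta^{-1}(\Theta(\Sigma))$, since $\Theta$ is an immersion off $\Sigma$. Almost every point therefore has a discrete semialgebraic fiber, which is finite. The fiber through $(g,z)$ corresponds to the solutions for the configuration $g\cdot z$. This proves the claim.

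Fix an instant $t$. For almost all $z$, the sightings at the other instants leave finitely many candidates $g$. These candidates do not depend on the vehicle positions at $t$.

Put $g_0=\mathrm{id}$. A sighting $(a,b)$ at $t$, from vehicle $i$ to agent $j$, requires $g_i^{-1}g_jz_b$ to lie on the line through $z_a$ and $z_b$. For almost all vehicle positions at $t$, this forces $g_i=g_j$ if $j$ is a vehicle, and $g_iz_b=z_b$ if $j=0$.

By Fubini's theorem, these conclusions hold at all instants for almost all $z$. Each group of vehicles connected by sightings thus has a common $g_i$, which fixes every landmark point seen by the group. A maximal such group sees at least two landmark points, since otherwise it could rotate without changing any measurement. Hence every $g_i$ is the identity. ∎
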